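# An Exact Finite Time Stability Criterion for Delayed Systems With Commuting Normal Coefficients, With Applications to Network Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign feedback is the standard way to stop a delayed system in finite time without using the delay. The usual global criteria require the undelayed damping to dominate the delayed terms. We give a necessary and sufficient criterion for $\dot x(t)\in Ax(t)+Bx(t-\tau)-\mathrm{Sgn}(x(t))$, where the delay is constant and $A,B$ are commuting normal matrices. Here $\mathrm{Sgn}$ is the subdifferential of a norm in which the matrix measure of $A$ equals its spectral abscissa, such as the $2$-norm. The system is globally finite time stable if and only if its linear part has no characteristic root with positive real part. Thus the size of the sign gain is irrelevant, and no bounded control can do better. The criterion extends to several delays under a bound on their spread.

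When $A$ is a real multiple of the identity, the same argument gives a numerical range criterion for arbitrary $B$. It also settles the delay-dependent Aizerman problem for $\dot p(t)=-\varphi(p(t))+bp(t-\tau)$: the answer is positive exactly when $b\tau\ne-1$. For scalar equations with nonnegative damping, we also find the exact region under bounded time-varying delays. The results are applied to networks with commuting normal coupling matrices.

## I. Introduction

Finite time stability (FnTSta) requires a system to arrive at its equilibrium after a finite settling time [2]. This is a delicate property for delayed systems, because the history can move the state after it has reached zero [3], [4]. One approach is to feed back past states. This gives fixed time stabilization of linear systems with a known input delay [5], and of nilpotent systems with an unknown one [6].

In network synchronization, simpler controllers are preferred. They combine linear feedback with a sign term and use only the present error; see [7], [8], and [9] for networks without delay. Liu [1] showed that these two terms suffice. Each component of the basic model in [1] has the form
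$$\dot p(t)=c_1p(t)+c_2p(t-\tau(t))-c_3\,\mathrm{sgn}(p(t))-c_4p(t).\tag{1}$$
The proof uses the two-phases-method (2PM): the linear term makes the error small, and then the sign term removes it. The criteria in [1] allow unbounded delays, but all of them require at least $c_4-c_1>|c_2|$ and $c_3>|c_2|$. Conditions of this kind treat the delayed term as a disturbance. They give no information when that term provides the stability, as it does in delayed consensus [10].

This leads to **Problem 1: "For exactly which parameters does the sign feedback give global FnTSta?"**

One may hope that stability of the linear part is enough. However, the sign term acts as a state dependent gain which takes every value between $0$ and $\infty$, and it can create new equilibria and periodic orbits (Examples 3 and 4). Problem 1 is therefore related to the Aizerman problem, which Răsvan [11] posed for delay equations. Its first order, delay-dependent case is **Problem 2: "If $\dot p=-ap+bp(t-\tau)$ is asymptotically stable for all $a>a^*$, is $\dot p=-\varphi(p)+bp(t-\tau)$ globally asymptotically stable whenever $\varphi(p)/p>a^*$?"**

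Positive answers to problems of Aizerman type are known in the delay-independent range [11], for certain second order equations [12], and for systems with a positive Green function [13]. We know of no earlier complete answer to Problem 2. The main tools in this area are the multipliers of Popov, extended to delayed systems in [14], and of Zames and Falb [15]. They give sufficient conditions once a suitable multiplier has been found.

Our observation is that the characteristic function $\chi$ supplies its own multiplier, namely $\chi'+\sigma\chi$. A classical inequality of Hermite–Biehler type [16] shows that the required frequency condition holds on the whole linear stability region, including its boundary. For one delay and $\sigma=\tau$, the delayed term cancels from this multiplier. The resulting estimate bounds the total time during which the state is nonzero. The contributions are as follows.

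**(1): Problem 1 is solved for commuting normal coefficients and one constant delay.** For norms compatible with the undelayed matrix, FnTSta holds exactly when no characteristic root has positive real part (Theorem 1). The same is true for several delays under condition (5). We also bound the settling time.

**(2): Arbitrary delayed matrices are treated when the undelayed matrix is a real scalar.** In complex state space, FnTSta holds for every norm exactly when the numerical range lies in the scalar stability region (Theorem 2).

**(3): Problem 2 is solved.** The answer is positive except when $b\tau=-1$, where it is negative (Corollary 3). The positive part extends to gradient nonlinearities with a normal delayed matrix (Theorem 3).

**(4): The exact region of (1) is found for bounded time-varying delays,** provided that $c_4\ge c_1$ (Theorem 4).

Section II develops the theory, and Section III applies it to networks. Section IV gives examples and counterexamples, and Section V concludes. Two of the proofs are in the Appendixes.

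## II. Exact theories of finite time stability with delay

### A. A simple model

The state space is $\mathbb R^m$ or $\mathbb C^m$, with $\langle x,y\rangle=\operatorname{Re}x^*y$ and Euclidean norm $|x|$. Let $\|\cdot\|$ be any norm, with $\underline c|x|\le\|x\|\le\bar c|x|$ and $\underline c>0$. Its subdifferential is
$$\mathrm{Sgn}(x)=\{u:\ \langle u,x\rangle=\|x\|,\ \ \langle u,y\rangle\le\|y\|\text{ for all }y\}.$$
The gain is included in the norm. Thus $c\|x\|_1$ gives the componentwise feedback $c\,\mathrm{sgn}(x_i)$ in Filippov's sense, and $c|x|$ gives $cx/|x|$. We consider
$$\dot x(t)=Ax(t)+\sum_{k=1}^KB_kx(t-\tau_k)-u(t),\qquad u(t)\in\mathrm{Sgn}(x(t)),\tag{2}$$
where $\tau_k>0$ and $h=\max_k\tau_k$. Since $\mathrm{Sgn}$ is bounded and maximal monotone, each continuous history on $[-h,0]$ has a unique solution, which is locally Lipschitz for $t\ge0$ [17].

**Definition 1.** System (2) has FnTSta if the origin is Lyapunov stable and every solution is identically zero after a finite time.

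Let $\mu(A)=\lim_{\varepsilon\downarrow0}(\|I+\varepsilon A\|-1)/\varepsilon$ be the matrix measure, and let $\alpha(A)$ be the largest real part of an eigenvalue of $A$. Along solutions, almost everywhere,
$$|u|\le\bar c,\qquad |u|\ge\underline c\ \text{ if }x\ne0,\qquad \langle u,Ax\rangle\le\mu(A)\|x\|,\qquad \langle u,\dot x\rangle=\frac{d}{dt}\|x\|.\tag{3}$$
The first three relations follow from the definition of $\mathrm{Sgn}$. The last holds because $r\mapsto\|x(r)\|-\langle u(t),x(r)\rangle$ has a minimum at $r=t$.

We use the maximum-value function $W(t)=\max_{t-h\le r\le t}|x(r)|$. With $L=1+|A|+\sum_k|B_k|$, we have
$$\frac{d}{dt}|x|\le LW(t)-\underline c\quad\text{if }x(t)\neq0,\qquad\text{and hence}\qquad W(t+r)\le e^{Lr}W(t)\quad(r\ge0).\tag{4}$$

The characteristic matrix is $\chi(s)=sI-A-\sum_kB_ke^{-s\tau_k}$. The zeros of $\det\chi$ are called roots. We use the following standard facts [18].

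- Each half-plane $\operatorname{Re}s\ge\gamma$ contains finitely many roots.
- The fundamental solution $X(t)$ is the sum of the residues of $e^{st}\chi(s)^{-1}$ at these roots, plus $O(e^{\gamma t})$.
- The largest real part of a root depends continuously on the coefficients and delays.

The letter $C$ denotes constants that do not depend on the solution.

**Assumption 1.** The matrices $A,B_1,\dots,B_K$ are normal and commute with each other.

**Assumption 2.** One of the following holds.

(a) There is one delay, and $\mu(A)=\alpha(A)$.

(b) For some $\sigma>h/2$,
$$\kappa:=1-\sigma\mu(A)-\sum_k|\tau_k-\sigma|\,\|B_k\|\ge0.\tag{5}$$

**Remark 1.** Case (a) does not restrict the size of the delay or of the coefficients. For normal $A$, the equality $\mu(A)=\alpha(A)$ always holds in the $2$-norm. It holds in the $1$-norm and the $\infty$-norm if $A$ is also a Metzler matrix with equal row sums, since normality then gives the same column sums. It holds in every norm if $A$ is a real multiple of $I$. Neither assumption changes when the norm is multiplied by a positive gain.

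### B. FnTSta with commuting normal coefficients

The first lemma is a form of the classical monotone phase property [16, Ch. VII]. We include a proof.

**Lemma 1.** Let $f(s)=s-a-\sum_kb_ke^{-s\tau_k}$ have complex coefficients and no zero in $\operatorname{Re}s>0$. Let $Z=\{\omega\in\mathbb R:f(\mathrm i\omega)=0\}$. Then, for $\operatorname{Re}s>0$,
$$\operatorname{Re}\frac{f'(s)}{f(s)}\ge-\frac h2+\sum_{\omega\in Z}\operatorname{Re}\frac1{s-\mathrm i\omega}\ge-\frac h2.\tag{6}$$

*Proof.* The set $Z$ is finite, and $g(s)=f(s)/\prod_{\omega\in Z}(s-\mathrm i\omega)$ is entire. Fix $\xi>0$ and put
$$\Lambda(s)=\frac{e^{-h(s-\xi)}\,\overline{g(2\xi-\bar s)}}{g(s)},\qquad\operatorname{Re}s\ge\xi.$$
In this half-plane, $f$ has no zero and $f(s)=s+O(1)$. Hence $|g(s)|\ge C^{-1}(1+|s|)^{1-|Z|}$. Since $\tau_k\le h$, the numerator has modulus at most $C(1+|s|)^{1-|Z|}$. So $\Lambda$ is analytic and bounded.

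On the line $\operatorname{Re}s=\xi$ we have $|\Lambda|=1$. By the Phragmén–Lindelöf principle, $|\Lambda|\le1$ in the half-plane. Therefore the derivative of $\log|\Lambda|$ in the positive real direction is nonpositive on this line. That derivative equals $-h-2\operatorname{Re}(g'/g)$. Since $\xi$ is arbitrary, (6) follows. ∎

For $\sigma>0$, define
$$\mathcal Ex=\dot x-Ax-\sum_kB_kx(\cdot-\tau_k),\qquad \mathcal Mx=x+\sigma(\dot x-Ax)+\sum_k(\tau_k-\sigma)B_kx(\cdot-\tau_k).$$
The symbols of these operators are $\chi(s)$ and $M(s)=\chi'(s)+\sigma\chi(s)$. The next lemma uses Popov's truncation argument.

**Lemma 2.** Let $\varepsilon\ge0$. Suppose that, for $\operatorname{Re}s>0$, the matrix $\chi(s)$ is invertible and
$$\langle\chi(s)v,M(s)v\rangle\ge\varepsilon|\chi(s)v|^2\qquad\text{for all }v\in\mathbb C^m.\tag{7}$$
Let $x$ be locally Lipschitz on $[0,\infty)$, let $u=-\mathcal Ex$ for $t\ge 2h$, and let $S=\operatorname{ess\,sup}_{[0,2h]}(|x|+|\dot x|)$. Then, for all $T\ge2h$,
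$$\int_{2h}^T\big(\langle u,\mathcal Mx\rangle+\varepsilon|u|^2\big)\,dt\le CS^2.\tag{8}$$

*Proof.* Let $z(t)=0$ for $t\le0$, and $z(t)=\min\{t/h,1\}\,x(t)$ for $0\le t\le T$. Continue $z$ beyond $T$ as a solution of $\mathcal Ez=0$. Then $w=\mathcal Ez$ is bounded and supported in $[0,T]$.

No root has positive real part, so $z$ and $\dot z$ are $O(e^{\gamma t})$ for every $\gamma>0$. Parseval's identity on the line $\operatorname{Re}s=\xi>0$ and (7) give
$$\int_0^Te^{-2\xi t}\langle w,\mathcal Mz\rangle\,dt\ge\varepsilon\int_0^Te^{-2\xi t}|w|^2\,dt.$$
Let $\xi\downarrow0$. On $[2h,T]$ we have $w=-u$ and $\mathcal Mz=\mathcal Mx$. On $[0,2h]$, both $|w|$ and $|\mathcal Mz|$ are at most $CS$. This proves (8). ∎

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

(i) System (2) has FnTSta.

(ii) No root has positive real part.

(iii) There is a constant $\bar u$ such that, for every history, some measurable control with $|u(t)|\le\bar u$ keeps the solution of $\mathcal Ex=-u$ bounded.

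If they hold and $W(0)\le R$, then the settling time is at most $C(1+R)^2$. If all roots satisfy $\operatorname{Re}s<-\lambda<0$, it is at most $\lambda^{-1}\ln(1+R)+C$.

*Proof.* By (3), (i) implies (iii).

Next, suppose that $v^*\chi(s_0)=0$, where $|v|=1$ and $\operatorname{Re}s_0>0$. Define
$$y(t)=v^*x(t)+\sum_kv^*B_k\int_{t-\tau_k}^te^{s_0(t-r-\tau_k)}x(r)\,dr.$$
Differentiation gives $\dot y=s_0y-v^*u$. Choose a history with $|y(0)|>\bar u/\operatorname{Re}s_0$. Then $|y(t)|\to\infty$ for every control bounded by $\bar u$. So (iii) implies (ii). This step uses neither assumption.

Now assume (ii). By Assumption 1, one unitary matrix diagonalizes all the coefficients. In this basis $\chi=\mathrm{diag}(f_1,\dots,f_m)$, and Lemma 1 applies to each $f_j$. Thus
$$\operatorname{Re}\big[\overline{f_j}\,(f_j'+\sigma f_j)\big]\ge(\sigma-h/2)|f_j|^2,\qquad\operatorname{Re}s>0.$$
So (7) holds with $\varepsilon=\sigma-h/2$ for every $\sigma>h/2$.

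Under Assumption 2(a), take $\sigma=\tau=h$. Then $f_j'+\tau f_j=1+\tau(s-a_j)$, where $a_j$ is the $j$th eigenvalue of $A$. By the last inequality, this function has no zero in $\operatorname{Re}s>0$. Hence $\tau\operatorname{Re}a_j\le1$ for all $j$, and $\kappa=1-\tau\mu(A)\ge0$. In both cases of Assumption 2, therefore, $\varepsilon>0$ and $\kappa\ge0$.

Let $\rho=\underline c/(4L)$. We follow the division into two phases used in [1], [7].

**Phase I:** *$W$ reaches $\rho$ in finite time.* By (3),
$$\langle u,\mathcal Mx\rangle\ge(1-\sigma\mu(A))\|x\|+\sigma\frac{d}{dt}\|x\|-\sum_k|\tau_k-\sigma|\,\|B_k\|\,\|x(t-\tau_k)\|.$$
Integrate over $[2h,T]$, and use $\int_{2h}^T\|x(t-\tau_k)\|\,dt\le\int_h^T\|x\|\,dt$. By (2)–(4), $S\le C(1+R)$. So Lemma 2 gives
$$\kappa\int_{2h}^\infty\|x\|\,dt+\varepsilon\int_{2h}^\infty|u|^2\,dt\le C(1+R)^2.\tag{9}$$
Since $|u|\ge\underline c$ whenever $x\ne0$, the set $J=\{t\ge0:x(t)\ne0\}$ has measure at most $C(1+R)^2$.

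Let $\delta=\min\{h,e^{-2Lh}/(2L)\}$. Call the interval $[2nh,2(n+1)h]$ good if its intersection with $J$ has measure less than $\delta$. The number $n_0$ of intervals that are not good is at most $C(1+R)^2$.

If $t$ lies in the second half of a good interval, then $x$ has a zero in $[t-\delta,t]$. By (4),
$$|x(t)|\le\delta Le^{2Lh}W(2nh)\le\tfrac12W(2nh).$$
So a good interval multiplies $W$ by at most $1/2$, and any other interval multiplies it by at most $e^{2Lh}$. Consequently
$$W(2nh)\le R\,(2e^{2Lh})^{n_0}\,2^{-n}.$$
Thus $W(T_1)\le\rho$ for some $T_1\le C(1+R)^2$.

**Phase II:** *The state goes from $\rho$ to $0$ in finite time.* As long as $W\le2\rho$, (4) shows that $|x|$ decreases at rate at least $\underline c/2$ whenever it is positive. So $W$ cannot increase after $T_1$, and $x(t)=0$ for $t\ge T_1+2\rho/\underline c$. The same argument, applied to histories with $W(0)\le\rho$, proves Lyapunov stability. This proves (i) and the first bound.

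Finally, suppose that all roots satisfy $\operatorname{Re}s<-\lambda$. Variation of constants and $|u|\le\bar c$ give $W(t)\le C(Re^{-\lambda t}+1)$. Applying the first bound from the time $\lambda^{-1}\ln(1+R)$ proves the second. ∎

**Remark 2.** The exponent $2$ in Theorem 1 cannot be lowered. Consider $\dot x=x-x(t-1)-u$ with $u\in\mathrm{sgn}(x)$. It has a double root at $0$ and no other root in $\operatorname{Re}s\ge0$; see (10) below. So Theorem 1 applies, although the linear part has unbounded solutions.

Here $\dot X(t)=2+O(e^{-\gamma t})$ for some $\gamma>0$. For the history $x(t)=Rt$, it follows that $\dot x=y+O(1)$, where $y=R-2\int_0^tu$. Hence
$$\frac d{dt}\Big(\frac{y^2}4+|x|\Big)=u(\dot x-y)=O(1).$$
The bracket starts at $R^2/4$ and is $O(1)$ once the solution has stopped. So the settling time is of order $R^2$.

For real $b$, define
$$a^*(b,\tau)=\begin{cases}b,&b\tau\ge-1,\\-\omega\cot\omega\tau,&b\tau<-1,\end{cases}\tag{10}$$
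where $\omega\in(0,\pi/\tau)$ solves $\omega=-b\sin\omega\tau$. Hayes' theorem [19] states that, for real $a$, all zeros of $s+a-be^{-s\tau}$ have negative real part if and only if $a>a^*$.

It follows that no zero has positive real part if and only if $a\ge a^*$. Sufficiency follows by continuity. For necessity, replace $s$ by $s+\eta$, apply Hayes' theorem, and let $\eta\downarrow0$. Theorem 1 now gives the exact region of (1).

**Corollary 1** (FnTSta with constant delay). Let $\tau(t)\equiv\tau>0$ and $c_3>0$. Then (1) has FnTSta if and only if $c_4-c_1\ge a^*(c_2,\tau)$.

Normality can be dropped if the designer may choose the coordinates.

**Corollary 2** (Arbitrary commuting matrices). Let $K=1$, and let $A,B$ be commuting real matrices. There are a basis and a norm, depending only on $A$ and $B$, such that (2), written in this basis, has FnTSta for every $\tau$ for which (ii) holds. The norm may be multiplied by any positive gain.

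*Proof.* The matrices have a common complex eigenvector. Its real and imaginary parts span an invariant line, or an invariant plane on which both matrices have the form $\begin{pmatrix}p&-q\\q&p\end{pmatrix}$. By induction on the quotient space, both matrices are block upper triangular in some real basis, with diagonal blocks of these two types.

Take the sum of the Euclidean norms of the blocks. The last block stops in finite time by Theorem 1. After a further time $\tau$, the preceding block obeys an equation of the same type, and so on. Lyapunov stability follows from Phase II. ∎

**Remark 3.** Corollary 2 is an analogue, for this class of fully actuated delayed systems, of the bounded control theorem in [20]. One memoryless feedback, which does not depend on $\tau$, succeeds whenever any bounded control does.

### C. FnTSta with an arbitrary delayed matrix

Let $K=1$ and $A=-aI$ with $a$ real. Put $f_b(s)=s+a-be^{-s\tau}$ and
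$$\mathcal D=\{b\in\mathbb C:\ f_b(s)\ne0\text{ for }\operatorname{Re}s>0\}.$$
The numerical range of $B$ is $\mathcal N(B)=\{v^*Bv:v\in\mathbb C^m,\ |v|=1\}$.

**Theorem 2.** Let $A=-aI$, and let $B$ be arbitrary. If $\mathcal N(B)\subset\mathcal D$, then (2) has FnTSta for every norm. If the state space is $\mathbb C^m$ and $\mathcal N(B)\not\subset\mathcal D$, then for some norm (2) has a nonzero solution of constant modulus.

*Proof.* Suppose that $\mathcal N(B)\subset\mathcal D$. Take $\sigma=\tau$, so that $M(s)=(1+\tau(s+a))I$. For a unit vector $v$ and $b=v^*Bv$, we have $v^*\chi(s)v=f_b(s)$. So $\chi(s)$ is invertible for $\operatorname{Re}s>0$, and Lemma 1 gives
$$\langle\chi v,Mv\rangle=\operatorname{Re}\big[\overline{f_b}\,(f_b'+\tau f_b)\big]\ge\frac\tau2|f_b|^2.$$
Thus (7) and (9) hold with $\varepsilon=0$. As in Theorem 1, $\kappa=1+a\tau\ge0$.

If $\kappa>0$, then $x$ is integrable by (9). Since $\frac d{dt}|x|\le|a||x|+|B||x(t-\tau)|$, we have
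$$|x(t)|\le|x(r)|+L\int_{t-2\tau}^t|x|\qquad\text{for }r\in[t-\tau,t].$$
Averaging over $r$ shows that $x(t)\to0$. Phase II completes the argument.

If $\kappa=0$, then $f_b'+\tau f_b=\tau s$, and the inequality above gives $|f_b(s)|\le2|s|$. Letting $s\to0$ yields $b=a$ for every $b\in\mathcal N(B)$. Hence $B=aI$, and Theorem 1 applies.

Conversely, let $b=v^*Bv\notin\mathcal D$ with $|v|=1$. The function $f_b+q$ has a zero with positive real part for $q=0$, and no zero in $\operatorname{Re}s\ge0$ for large $q$. By continuity, $f_b(\mathrm i\omega)=-q$ for some $q>0$ and some real $\omega$. Write $-\chi(\mathrm i\omega)v=qv+w$ with $v^*w=0$, and define
$$\|x\|=q|v^*x|+(1+|w|)\,|x-vv^*x|.$$
Then $e^{\mathrm i\omega t}(qv+w)\in\mathrm{Sgn}(e^{\mathrm i\omega t}v)$. So $x(t)=e^{\mathrm i\omega t}v$ solves (2). ∎

### D. Nonlinear systems and the Aizerman problem

For $U\in C^1(\mathbb R^m)$, consider
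$$\dot x(t)=-\nabla U(x(t))+Bx(t-\tau)-u(t).\tag{11}$$
The function $U$ need not be convex. If solutions are not unique, the statements below apply to all of them.

**Theorem 3.** Let $B$ be a real normal matrix and $a$ a real number. Suppose that $\det((s+a)I-Be^{-s\tau})\ne0$ for $\operatorname{Re}s>0$.

(a) If $\langle\nabla U(x),x\rangle\ge a|x|^2$ for all $x$, and $u\in\mathrm{Sgn}(x)$ for any norm, then (11) has FnTSta.

(b) If $\langle\nabla U(x),x\rangle>a|x|^2$ for all $x\ne0$, $a\tau\ne-1$, and $u=0$, then the origin of (11) is globally asymptotically stable.

The proof is in Appendix A.

**Corollary 3** (Answer to Problem 2). Let $b$ be real and $\tau>0$. The equation $\dot p=-\varphi(p)+bp(t-\tau)$ is globally asymptotically stable for every continuous $\varphi$ with $\varphi(p)/p>a^*(b,\tau)$ for $p\ne0$, if and only if $b\tau\ne-1$.

*Proof.* By (10), $a^*\tau=-1$ only when $b\tau=-1$. In all other cases, apply Theorem 3(b) with $a=a^*$ and $U'=\varphi$.

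Let $b\tau=-1$, and rescale time so that $\tau=1$. Take $\varphi(p)=-p+\psi(p)$ with $\psi(p)=pe^{-p^2}$, and the history $p(t)=Rt$. With $X$ as in Remark 2,
$$\dot p(t)=R-\psi(p(t))-\int_0^t\dot X(t-r)\psi(p(r))\,dr,$$
and $\dot X$ is bounded. As long as $\dot p\ge R/2$, we have $\int_0^t\psi(p(r))\,dr\le1/R$. Hence $\dot p\ge R-1-C/R$. For large $R$ this exceeds $R/2$, so the inequality $\dot p\ge R/2$ persists and $p(t)\to\infty$. ∎

The exceptional case uses the mechanism of Krasovskii's planar counterexample [21]: the nonlinearity approaches the edge of the sector too quickly at infinity.

### E. FnTSta with time-varying delays

For $a\ge0$ and $\beta,h>0$, put $E(r)=\int_0^re^{a\theta}d\theta$ and $g(r)=\min\{1,\beta E(r)\}$. Define
$$\Theta(a,\beta,h)=\max_{0\le t\le h}\ \beta\int_0^te^{-a(t-r)}g(h-r)\,dr.\tag{12}$$

**Theorem 4.** Let $c_3>0$ and $a=c_4-c_1\ge0$. System (1) has FnTSta for every measurable delay with $0\le\tau(t)\le h$ if and only if
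$$|c_2|\le a,\qquad\text{or}\qquad c_2<-a\ \text{ and }\ \Theta(a,-c_2,h)\le1.$$
For $a=0$, the condition is $-3/2\le c_2h\le0$.

The proof is in Appendix B. It follows the overshoot argument of the $3/2$ theorems of Myshkis and Yorke [22]; see [23] for equations with linear damping. The additional point is that the sign term accelerates each passage towards zero, and this must be shown not to enlarge the next overshoot.

## III. Finite time synchronization of complex networks with delay

### A. Model description

We take the drive-response network of [1] with linear functions $f(x)=Fx$ and $g(x)=Gx$, and a common constant delay. Under the two-term controller, the errors $e_i\in\mathbb R^n$, $i=1,\dots,N$, satisfy
$$\dot e_i\in Fe_i+\theta_1\sum_ja_{ij}e_j+\theta_2\sum_jb_{ij}Ge_j(t-\tau)-\theta_4e_i-\theta_3\,\mathrm{Sgn}(e_i).\tag{13}$$
Here $\theta_1\ge0$, $\theta_3>0$, and $\mathrm{Sgn}$ belongs to a norm on $\mathbb R^n$. By finite time outer synchronization (FnTOSyn) we mean FnTSta of (13).

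**Assumption 3.** The matrix $\mathsf A=(a_{ij})$ is Metzler with zero row sums. The matrices $\mathsf A$ and $\mathsf B=(b_{ij})$ are normal and commute, and so are $F$ and $G$. In the node norm, $\mu(F)=\alpha(F)$.

This covers every undirected graph when $\mathsf B$ is a polynomial in $\mathsf A$, and directed circulant networks. The $2$-norm is always allowed. The componentwise sign is allowed, for example, when $F$ is diagonal.

### B. An exact criterion for FnTOSyn

Let $(\lambda_j,\nu_j)$ be the joint eigenvalues of $(\mathsf A,\mathsf B)$, and let $(\phi_l,\gamma_l)$ be those of $(F,G)$.

**Theorem 5.** Under Assumption 3, and for any $\theta_3>0$, FnTOSyn holds if and only if none of the functions
$$s+\theta_4-\phi_l-\theta_1\lambda_j-\theta_2\nu_j\gamma_le^{-s\tau}$$
has a zero with positive real part.

*Proof.* System (13) has the form (2), with the norm $\theta_3\sum_i\|e_i\|$ and
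$$A=I\otimes F+\theta_1\mathsf A\otimes I-\theta_4I,\qquad B=\theta_2\mathsf B\otimes G.$$
These matrices are normal and commute. The listed functions are the factors of $\det\chi$.

By normality, $\mathsf A$ also has zero column sums. So $I+\varepsilon\mathsf A$ is column stochastic for small $\varepsilon>0$, and $\mu(\mathsf A\otimes I)\le0$. Since $0$ is an eigenvalue of $\mathsf A$,
$$\mu(A)\le\alpha(F)-\theta_4\le\alpha(A)\le\mu(A).$$
Thus Assumption 2(a) holds, and Theorem 1 applies. ∎

For synchronization to an equilibrium, scalar nodes may be nonlinear and different from each other.

**Corollary 4.** Let $\mathsf B$ be normal with eigenvalues $\nu_j$, and let $\theta_{3,i}>0$. The network
$$\dot e_i\in f_i(e_i)+\theta_2\sum_jb_{ij}e_j(t-\tau)-\theta_4e_i-\theta_{3,i}\,\mathrm{sgn}(e_i),\qquad e_i\in\mathbb R,$$
has FnTSta for all continuous $f_i$ with $pf_i(p)\le L_fp^2$ if and only if no function $s+\theta_4-L_f-\theta_2\nu_je^{-s\tau}$ has a zero with positive real part.

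*Proof.* For sufficiency, apply Theorem 3(a) with $a=\theta_4-L_f$ and $U(e)=\sum_i\big(\theta_4e_i^2/2-\int_0^{e_i}f_i\big)$. For necessity, take $f_i(p)=L_fp$ and apply Theorem 1. ∎

## IV. Examples

All the examples are verified analytically.

### A. Exact delay margins

**Example 1.** Consider $\dot p=p-2p(t-\tau)-c_3\,\mathrm{sgn}(p)$, which has no linear control term. By Corollary 1, for every $c_3>0$, FnTSta holds exactly when
$$\tau\le\frac{\pi}{3\sqrt3}\approx0.605.$$
The criteria in [1] would require $c_3>2$ and an additional linear gain $c_4>3$.

**Example 2.** Consider $\dot e=-He(t-\tau)-\theta_3\,\mathrm{sgn}(e)$ with $H$ normal. For $\lambda\ne0$, the function $s+\lambda e^{-s\tau}$ has no zero with positive real part exactly when $|\lambda|\tau\le\pi/2-|\arg\lambda|$.

If $H$ is the Laplacian of an undirected graph, FnTSta therefore holds exactly when $\tau\lambda_{\max}(H)\le\pi/2$. This is the linear consensus margin of [10], now including its endpoint. If $H$ is the circulant matrix with first row $(1,-1,1)$ used in [1], its eigenvalues are $1$ and $2e^{\pm\mathrm i\pi/3}$. The exact condition is then $\tau\le\pi/12$.

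### B. The assumptions cannot be removed

**Example 3.** Take the $1$-norm, and let
$$A+B=H=\begin{pmatrix}1&3\\-1&-2\end{pmatrix}.$$
This matrix is Hurwitz. So, for small $\tau$, the linear part is exponentially stable and (5) holds with $\sigma=\tau$. However, $x=(1,0)^T$ is an equilibrium of (2), because $Hx=(1,-1)^T\in\mathrm{Sgn}(x)$.

The choice $A=0$, $B=H$ shows that normality cannot be removed from Theorem 1. Taking $A$ and $B$ to be the symmetric and skew-symmetric parts of $H$ shows the same for commutativity.

**Example 4.** Let $f(s)=s-\frac32+2e^{-s}-\frac12e^{-2s}$. Then $f(s)=s^3/3+O(s^4)$ near $0$, and
$$f(\mathrm i\omega)=-(1-\cos\omega)^2+\mathrm i\big(\omega-2\sin\omega+\tfrac12\sin2\omega\big).$$
For $\omega>0$, this value is nonzero and lies in the closed left half-plane. Its argument therefore goes from $3\pi/2$ at $0^+$ to $\pi/2$ at infinity without winding. By the argument principle, $f$ has no zero in $\operatorname{Re}s>0$.

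Hence $f(s+\eta)$, for $\eta>0$, is the characteristic function of an exponentially stable equation with real scalar coefficients and delays $1$ and $2$. On $[\pi/2,\pi]$, the imaginary part of $f(\mathrm i\omega)$ changes sign and its real part is at most $-1$. So, for small $\eta$, there are $\omega$ and $q>0$ with $f(\mathrm i\omega+\eta)=-q$.

In the state space $\mathbb C=\mathbb R^2$ with the $2$-norm, $x(t)=e^{\mathrm i\omega t}/q$ is then a periodic solution of (2). Thus Assumption 2 cannot be removed, even for two delays and scalar coefficients.

## V. Conclusion

For commuting normal coefficients, one constant delay and a compatible norm, sign feedback gives global FnTSta exactly on the closed stability region of the linear part. The proof takes its multiplier from the derivative of the characteristic function. The same argument gives the numerical range criterion, the solution of the first order Aizerman problem, and exact synchronization criteria for the networks of Section III.

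All the FnTSta results here use a sign term on every component and a linear delayed term. For time-varying delays, only the scalar case with nonnegative damping has been settled. Exact regions for general noncommuting matrices, and for networks with asynchronous time-varying delays, are not obtained.

## Appendix A: Proof of Theorem 3

Take $A=-aI$ and $\sigma=h=\tau$. As in Theorem 1, (7) holds with $\varepsilon=\tau/2$, and $1+a\tau\ge0$. Put
$$\tilde u=\nabla U(x)-ax+u,\qquad\Psi(x)=U(x)-U(0)-\frac a2|x|^2+\|x\|,$$
where the term $\|x\|$ is omitted in case (b). Integration along rays shows that $\Psi\ge0$. The sector condition and continuity give $\nabla U(0)=0$.

We have $\mathcal Ex=-\tilde u$. Also, $\langle\tilde u,x\rangle\ge\|x\|$ in case (a), and $\langle\tilde u,x\rangle\ge0$ in case (b). So (4) still holds, with $\underline c=0$ in case (b). In particular, solutions exist for all time. Moreover,
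$$\langle\tilde u,\mathcal Mx\rangle=(1+a\tau)\langle\tilde u,x\rangle+\tau\frac d{dt}\Psi(x).\tag{14}$$

*Case (a).* By (8) and (14), $\tilde u$ is square integrable. Since $|\tilde u|\ge\underline c$ whenever $x\ne0$, the set $\{t:x(t)\ne0\}$ has finite measure. The rest of Phase I and all of Phase II use only this fact and (4). So FnTSta follows.

*Case (b).* Here $1+a\tau>0$. Work in a unitary eigenbasis of $B$, so that $\chi=\mathrm{diag}(f_j)$. Let $Z_j=\{\omega\in\mathbb R:f_j(\mathrm i\omega)=0\}$. These zeros are simple, because $f_j'(\mathrm i\omega)=1+\tau(a+\mathrm i\omega)\ne0$.

Take $z$ and $w$ as in the proof of Lemma 2, and put
$$y_{j\omega}(t)=\int_0^te^{\mathrm i\omega(t-r)}w_j(r)\,dr,\qquad\omega\in Z_j.$$
Repeat the Parseval argument, this time keeping the sum in (6). Each term of the sum contributes $\int_0^T\operatorname{Re}(\overline{w_j}\,y_{j\omega})\,dt=\frac12|y_{j\omega}(T)|^2$. Together with (14), this gives
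$$(1+a\tau)\int_{2\tau}^T\langle\tilde u,x\rangle\,dt+\frac\tau2\int_0^T|w|^2dt+\frac12\sum_j\sum_{\omega\in Z_j}|y_{j\omega}(T)|^2\le\Gamma,\tag{15}$$
where $\Gamma=CS^2+\tau\Psi(x(2\tau))$.

The fundamental solution belonging to $f_j$ equals $\sum_{\omega\in Z_j}e^{\mathrm i\omega t}/f_j'(\mathrm i\omega)$ plus an exponentially decaying function. By variation of constants, the Cauchy–Schwarz inequality and (15),
$$|x(T)|=|z(T)|\le C\sqrt\Gamma,\qquad T\ge2\tau.$$
So every solution is bounded. Since $\Gamma\to0$ as $W(0)\to0$, this bound and (4) prove Lyapunov stability.

By (11), $\dot x$ is also bounded. The function $\langle\tilde u,x\rangle=\langle\nabla U(x),x\rangle-a|x|^2$ is therefore uniformly continuous in $t$. It is integrable by (15), so it tends to zero. As a function of $x$, it is continuous and positive away from the origin. Hence $x(t)\to0$. ∎

## Appendix B: Proof of Theorem 4

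Write $c=c_3$. Phase II of Theorem 1 is valid for time-varying delays. So, for sufficiency, it is enough to prove that $p(t)\to0$.

*Sufficiency when $|c_2|\le a$.* For $p\ne0$, we have $\frac d{dt}|p|\le a(W-|p|)-c$. Thus $|p|$ never exceeds $W(0)$. Suppose that $\ell=\limsup|p|>0$, and choose $0<\eta<\ell$ with $4a\eta\le c$. For large $t$, $|p|$ decreases at rate at least $c/2$ whenever $|p|\ge\ell-\eta$. This contradicts the definition of $\ell$.

*Sufficiency when $c_2=-\beta<-a$ and $\Theta\le1$.* First, note that if $p$ has no zero in $[t-h,t]$, then $|p|$ decreases at rate at least $c$ near $t$.

Next, let $t_0\ge h$ and $0<t\le h$. Suppose that $p(t_0)=0$, that $p>0$ on $(t_0,t_0+t]$, and that $|p|\le Q$ on $[t_0-2h,t_0+t]$. Before $t_0$ we have $\dot p+ap\le\beta Q+c$, and so
$$-p(t_0-r)\le\min\{Q,(\beta Q+c)E(r)\},\qquad0\le r\le h.$$
Put $\gamma=c/(\beta Q)$ and $g_\gamma(r)=\min\{1,(1+\gamma)\beta E(r)\}-\gamma$. At time $t_0+r$, the delayed argument is at least $t_0-(h-r)$. Hence $\dot p+ap\le\beta Qg_\gamma(h-r)$ at that time. Integration gives
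$$|p(t_0+t)|\le\Theta_QQ,\tag{16}$$
where $\Theta_Q$ is defined by (12) with $g_\gamma$ in place of $g$. By symmetry, (16) also holds when $p$ is negative after $t_0$.

We have $g_\gamma<g$ everywhere. Indeed, $(1+\gamma)\beta E-\gamma<\beta E$ when $\beta E<1$, and $g_\gamma=1-\gamma$ otherwise. Therefore $\Theta_Q<\Theta\le1$. Also, $\Theta_Q$ is continuous in $Q>0$.

Suppose that $|p|$ reaches a level $Q>\max_{[-h,2h]}|p|$ for the first time. By the first observation, $p$ has a zero in the preceding interval of length $h$. Then (16), applied at the last zero, gives $Q<Q$. So $p$ is bounded.

Now suppose that $\ell=\limsup|p|>0$, and let $Q>\ell$. By the first observation, every interval on which $p\ne0$ is finite, and $|p|$ decreases on it after its first $h$ time units. So (16) gives $|p|\le\Theta_QQ$ on all such intervals that start late enough. Letting $Q\downarrow\ell$ yields $\ell\le\Theta_\ell\ell<\ell$, a contradiction.

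*Necessity.* If $c_2>a$, then $p=c/(c_2-a)$ is a nonzero equilibrium.

It remains to consider $c_2=-\beta<-a$ with $\Theta>1$. Since $\Theta\le\beta h\le\beta E(h)$, there is $r_0<h$ with $\beta E(r_0)=1$. Let the maximum in (12) be attained at $t^*$, and put $P=r_0+t^*$. Take $\tau(t)=\min\{t,h\}$ on $[0,P)$, extended with period $P$. On each period, the equation uses only values of $p$ from that period.

Start from $p(0)=-Q$. Without the sign term, $p(r_0)=0$ and $p(r_0-r)=-Qg(r)$ for $0\le r\le r_0$. The delayed value at time $r_0+r$ is then $-Qg(h-r)$, so $p(P)=\Theta Q$.

By Gronwall's inequality, the sign term changes $p(P)$ by at most a constant $C$ that does not depend on $Q$. If $Q\ge C/(\Theta-1)$, then $p(P)\ge Q$. By symmetry and induction, $|p(nP)|\ge Q$ for all $n$. So FnTSta fails.

Finally, let $a=0$. Then $\Theta=(\beta h)^2/2$ for $\beta h\le1$, and $\Theta=\beta h-1/2$ otherwise. This gives the constant $3/2$. ∎
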